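# Sample Size Thresholds and Known-Covariance Power in High-Dimensional Mean Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations a two-sample mean test needs when the precision matrix lies in a given linear space, as in a Gaussian graphical model, and its eigenvalues are unrestricted. A test that is uniformly consistent in the Mahalanobis distance exists if and only if $n-2$ is at least an invariant that we call the coarse Gram dimension. For graphs this invariant is minor-monotone, and sparsity does not keep it small: on a square lattice with $p$ vertices, no test has worst-case power above its level when $n-2<\sqrt p$. We then construct tests that asymptotically attain the power of the chi-square test with known covariance. One needs $O(\sqrt d\log d)$ observations in any model with $d\ge p$ parameters. The other needs only that $n$ be large compared with the treewidth, whatever the dimension. The upper and lower thresholds have the same order for every planar graph, and agree up to a logarithm for sparse random graphs.

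## 1 Introduction

Many experiments compare two groups on thousands of variables with only a few subjects per group. In the standard formulation, one observes independent samples $X_{i,1},\ldots,X_{i,n_i}\sim N_p(\mu_i,\Sigma)$, $i=1,2$, and tests
$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .$$
Put $n=n_1+n_2$, $N=n-2$ and $Z=(n_1n_2/n)^{1/2}(\bar X_1-\bar X_2)$, and let $S_n$ be the pooled sample covariance matrix. The test of Hotelling (1931), based on $Z^\top S_n^{-1}Z$, detects every difference that is large in Mahalanobis distance, whatever $\Sigma$ is. It requires $N\ge p$.

For smaller samples, Bai and Saranadasa (1996) and Chen and Qin (2010) dropped $S_n^{-1}$, and Srivastava and Du (2008) used only the diagonal of $S_n$. He, Xu and Zhou (2025) derived the first of the two forms
$$Z^\top(S_n+kI)^{-1}Z,\qquad Z^\top\{\operatorname{diag}(S_n)+kI\}^{-1}Z \tag{1}$$
from a Bayes factor. They replaced it by the second, because correlations are poorly estimated in small samples, and then corrected its bias. This choice raises a general question: how much dependence can a test account for with a given number of observations?

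Between the two extremes in (1) lie models in which $\Omega=\Sigma^{-1}$ has structure. Cai, Liu and Xia (2014) considered sparse $\Omega$ with bounded spectrum, Jin and Wang (2022) a known directed graph, and Yang, Zheng and Li (2024) a linear structure for $\Omega$. These papers establish the limiting behaviour of their tests. They do not identify the sample size below which every test fails.

A separate literature asks how many observations are needed for the maximum likelihood estimator of $\Omega$ to exist (Buhl 1993; Uhler 2012; Gross and Sullivant 2018; Bernstein, Gortler and Theran 2023). That number does not answer our question. It is three for a square lattice, whereas we show that testing needs about $\sqrt p$. Closest in spirit are Kelner et al. (2021), who used grid minors and ill-conditioned Markov fields to show that treewidth governs the preconditioned Lasso. Their lower bounds concern a class of algorithms, while ours apply to all tests.

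We give two kinds of result. Theorem 4 replaces Hotelling's condition $N\ge p$ by an exact condition for every linear model of $\Omega$. Theorems 6 and 7 give sample sizes at which not knowing $\Sigma$ costs asymptotically no power. None of these results restricts the eigenvalues of $\Sigma$.

Section 2 derives the exact threshold. Section 3 constructs the test statistics and bounds their power. Section 4 treats graphical models, and Section 5 concludes. Standard tools and all proofs are in the appendices.

## 2 Two sample mean test with a structured precision matrix

We identify symmetric matrices with quadratic forms. A *model* is a linear space $L$ of symmetric $p\times p$ matrices that contains a positive definite matrix. Write $L_+$ and $L_{++}$ for its positive semidefinite and positive definite elements, and assume $\Omega\in L_{++}$. For a graph $G$, the model $L_G$ consists of the matrices whose off-diagonal entries vanish outside the edges.

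After a rotation and rescaling, the data consist of three independent parts: the grand mean, the vector $Z\sim N_p(\theta,\Sigma)$, and a $p\times N$ matrix $W$ with independent $N_p(0,\Sigma)$ columns. Here $\theta=(n_1n_2/n)^{1/2}(\mu_1-\mu_2)$ and $S_n=WW^\top/N$. The maximin power is
$$\beta_L(\alpha,\rho)=\sup_\phi\ \inf\{E\phi:\ \Omega\in L_{++},\ \theta^\top\Omega\theta\ge\rho\},$$
where $\phi$ runs over all randomized tests of level $\alpha$ in the model. A test is *uniformly consistent* if its infimum above tends to one as $\rho\to\infty$, with $n$ and $L$ fixed.

**Definition 1.** The *coarse Gram dimension* $r(L)$ is the least $r$ for which there is $C<\infty$ with the following property. For every $P\succeq0$, some $S\succeq0$ of rank at most $r$ satisfies
$$\operatorname{tr}(KP)\le\operatorname{tr}(KS)\le C\operatorname{tr}(KP)\qquad\text{for all }K\in L_+. \tag{2}$$

For a graph, requiring $C=1$ gives the Gram dimension $\operatorname{gd}(G)$ of Laurent and Varvitsiotis (2014). The diagonal model has $r=1$, and the unrestricted model has $r=p$.

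The difficulty of a model is determined by its limits under changes of coordinates.

**Definition 2.** A model $L'$ is a *degeneration* of $L$ if there are invertible matrices $g_j$ such that every $K\in L'$ is a limit of matrices $K_j\in g_j^\top Lg_j$.

**Lemma 1.** *If $L'$ is a degeneration of $L$, then $r(L')\le r(L)$ and $\beta_{L'}\ge\beta_L$.*

One obstruction to testing is a regression with no residual degrees of freedom.

**Definition 3.** Split the coordinates as $(x,y)\in\mathbb R^{p-m}\times\mathbb R^m$, with $1\le m<p$. Let $\mathcal B$ be a linear space of $m\times(p-m)$ matrices such that $B\mapsto BA$ is a bijection onto $\mathbb R^{m\times N}$ for some, and hence almost every, $A\in\mathbb R^{(p-m)\times N}$. The model spanned by $|x|^2$ and the forms $|y-Bx|^2$, $B\in\mathcal B$, is a *saturated regression* of width $m$.

**Lemma 2.** *A saturated regression $R$ has $r(R)>N$ and $\sup_\rho\beta_R(\alpha,\rho)<1$. If its width is one, then $\beta_R(\alpha,\rho)=\alpha$ for all $\rho$.*

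The next lemma is the key to showing that there is no other obstruction.

**Lemma 3.** *Let $M$ be a model. Suppose that the set of $V\in\mathbb R^{p\times N}$ with $KV=0$ for some nonzero $K\in M_+$ has positive measure. Then some degeneration of $M$ is a saturated regression.*

Let $\hat\Omega$ minimize $\operatorname{tr}(KS_n)-\log\det K$ over $L_{++}$. For the unrestricted and diagonal models, $Z^\top\hat\Omega Z$ gives the two forms in (1) with $k=0$.

**Theorem 4.** *Let $L$ be any model and let $\alpha\in(0,1)$.*

1. *If $N\ge r(L)$, then $\hat\Omega$ exists almost surely. For a suitable constant $c$, the test that rejects when $Z^\top\hat\Omega Z>c$ has level $\alpha$ and is uniformly consistent.*
2. *If $N<r(L)$, then $\sup_\rho\beta_L(\alpha,\rho)<1$.*

Thus exactly $r(L)+2$ observations are needed. No prior, regularization or projection lowers this number.

## 3 Test statistic

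From now on, $\rho=\theta^\top\Omega\theta$ when a particular distribution is under discussion. Let $c_\alpha$ be the upper $\alpha$ quantile of $\chi^2_p$. When $\Sigma$ is known, the maximin test rejects for $Z^\top\Omega Z>c_\alpha$ and has power
$$g_\alpha(\rho)=P\{\chi_p^2(\rho)>c_\alpha\}.$$
Hence $\beta_L\le g_\alpha$. We say that *known-covariance power is attained* along a sequence of problems if $\sup_\rho\{g_\alpha(\rho)-\beta_L(\alpha,\rho)\}\to0$.

It suffices to find tests with size at most $\alpha+\varepsilon$ and power at least $g_\alpha(\rho)-\varepsilon$, where $\varepsilon\to0$. Multiplying such a test by $\alpha/(\alpha+\varepsilon)$ restores the level.

### 3.1 An unbiased quadratic form

Let $A_1,\ldots,A_D$ be a basis of $L$, put $d=\max(D,p)$, and set $t_a=\operatorname{tr}(A_aWW^\top)$. Let $q$ be the density of the image of Lebesgue measure under $W\mapsto t=(t_1,\ldots,t_D)$. Using weak derivatives, define
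$$\tilde\Omega=2\sum_{a=1}^D\frac{\partial_aq(t)}{q(t)}A_a,\qquad T_1=Z^\top\tilde\Omega Z. \tag{3}$$
This is the classical way to estimate the natural parameter of an exponential family without bias (see Hudson 1978). It does not depend on the basis, and it commutes with linear changes of coordinates. In the diagonal model, $\tilde\Omega=\frac{n-4}{n-2}\operatorname{diag}(S_n)^{-1}$. What is new is a variance bound that holds in every model.

**Proposition 5.** *There are absolute constants $C_0,C$ such that, if $N\ge C_0\sqrt d\log(2d)$, then (3) is well defined, $E\tilde\Omega=\Omega$, and*
$$E(T_1-Z^\top\Omega Z)^2\le C\,\frac{\sqrt d}{N}\,(p+\rho^2)$$
*for all $\theta$ and all $\Omega\in L_{++}$.*

**Theorem 6.** *If $N\ge C_0\sqrt d\log(2d)$, then for all $\theta$ and all $\Omega\in L_{++}$,*
$$|P(T_1>c_\alpha)-g_\alpha(\rho)|\le C_\alpha(\sqrt d/N)^{1/5}.$$

In particular, known-covariance power is attained with $O(\sqrt d\log d)$ observations as $d\to\infty$.

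### 3.2 Small sample correction

Graphs of small treewidth $\operatorname{tw}(G)$ need far fewer observations. Choose a chordal graph containing $G$ whose cliques have at most $\operatorname{tw}(G)+1$ vertices, and order the vertices perfectly. Then variable $j$ depends on its predecessors only through a known set $\operatorname{pa}(j)$ of size $d_j\le\operatorname{tw}(G)$ (Lauritzen 1996).

Regress row $j$ of $W$ on the rows $W_{\operatorname{pa}(j)}$, obtaining coefficients $\hat b_j$ and residual sum of squares $\mathrm{RSS}_j$. Put
$$Q_j=\frac{(N-d_j-2)(Z_j-\hat b_j^\top Z_{\operatorname{pa}(j)})^2}{\mathrm{RSS}_j},\qquad \ell_j=Z_{\operatorname{pa}(j)}^\top(W_{\operatorname{pa}(j)}W_{\operatorname{pa}(j)}^\top)^{-1}Z_{\operatorname{pa}(j)},$$
with $\ell_j=0$ if $d_j=0$. With $\eta=(\operatorname{tw}(G)+1)/N$, define
$$T_2=\sum_j(Q_j-\ell_j),\qquad T_3=\sum_j(Q_j^2+\ell_j^2/\eta^2).$$
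The terms $\ell_j$ remove the bias. A mean difference at a vertex of high degree can inflate the variance of $T_2$, and $T_3$ detects this case. The device resembles the power enhancement of Fan, Liao and Yao (2015).

**Theorem 7.** *Let $L=L_G$ and $\eta\le1/10$. The test that rejects when $T_2>c_\alpha$ or $T_3>p\eta^{-1/8}$ has size at most $\alpha+C\eta^{1/8}$ and power at least $g_\alpha(\rho)-C\eta^{1/8}$. The constant $C$ is absolute.*

No relation between $p$ and $N$ is required.

## 4 Performance in graphical models

Write $r(G)=r(L_G)$ and $\beta_G=\beta_{L_G}$. Let $\nu^=(G)$ be the largest dimension of $U=\ker K_0$, over $K_0\in(L_G)_+$, such that every quadratic form on $U$ is the restriction of an element of $L_G$. This surjectivity is the strong Arnold property, and $\nu^=$ is van der Holst's (2003) variant of a parameter of Colin de Verdière (1998).

**Theorem 8.** *The parameter $r(G)$ does not increase under taking minors, and*
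$$\nu^=(G)\le r(G)\le\operatorname{gd}(G)\le\operatorname{tw}(G)+1.$$
*If $N<\nu^=(G)$, then $\beta_G(\alpha,\rho)=\alpha$ for every $\rho$.*

**Corollary 9.**

1. *Let $n_1=n_2=3$. If $G$ has neither $K_5$ nor $K_{2,2,2}$ as a minor, a uniformly consistent test exists. Otherwise $\beta_G\equiv\alpha$.*
2. *For the $k\times k$ lattice, $\beta_G\equiv\alpha$ if $N<k$, and a uniformly consistent test exists if $N>k$. Known-covariance power is attained if $N/k\to\infty$.*
3. *For planar graphs, $\beta_G\equiv\alpha$ if $6N+2\le\operatorname{tw}(G)$. Known-covariance power is attained if $N/(\operatorname{tw}(G)+1)\to\infty$.*
4. *Let $G$ be an Erdős–Rényi graph with edge probability $c/p$, where $c>1$ is fixed. There are $\delta_c,C_c>0$ such that, with probability tending to one, $\beta_G\equiv\alpha$ for $N<\delta_c\sqrt p$, and known-covariance power is attained for $N\ge C_c\sqrt p\log p$.*
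5. *For arbitrary graphs, known-covariance power is attained if $N/r(G)^{10}\to\infty$.*

## 5 Conclusion

The coarse Gram dimension gives the exact sample size at which the guarantee of Hotelling's test becomes available in a structured model. For planar graphs and sparse random graphs, the passage from no worst-case power to known-covariance power takes place at essentially one scale.

The results assume Gaussian data and a known model. The lower bounds use arbitrarily ill-conditioned covariance matrices, so they show that some further assumption is indispensable below the threshold. We have not decided whether $r(G)=\nu^=(G)$ for all graphs, or whether the logarithm in Theorem 6 can be removed. The statistics $T_2$ and $T_3$ need only $p$ regressions, but we give no efficient algorithm for $T_1$ in general.

## Appendix A Assumptions and useful results

### A.1 Assumptions

The samples are Gaussian with common precision matrix $\Omega\in L_{++}$, the model $L$ is known, and $N\ge1$. Statements about known-covariance power assume $p\ge3$, so that the density of $\chi^2_p(\rho)$ is at most $C/\sqrt p$. The letter $C$ denotes constants that are absolute in Appendices B.5–B.7, and $C_\alpha$ depends only on $\alpha$. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean or Frobenius norm.

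### A.2 Useful results

**(R1)** (Hunt–Stein; Lehmann and Romano 2005, Section 8.5.) Suppose a dominated testing problem is invariant under translations of a block of coordinates. Then any test can be replaced by one that ignores this block, with no larger size and no smaller minimum power.

**(R2)** (Bochnak, Coste and Roy 1998.) Projections of semialgebraic sets are semialgebraic and admit semialgebraic sections. A semialgebraic set of positive measure has an interior point. A semialgebraic map on an open set is smooth on a dense open subset.

**(R3)** (Carbery and Wright 2001, Theorem 8.) A nonzero polynomial $f$ of degree at most $m$ in Gaussian variables satisfies $P(|f|\le\varepsilon E|f|)\le Cm\varepsilon^{1/m}$.

**(R4)** (Ahlswede and Winter 2002.) Independent copies $Y_i$ of a random symmetric $D\times D$ matrix satisfy $E\operatorname{tr}\exp(\sum_{i\le N}Y_i)\le D\|Ee^{Y_1}\|^N$.

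**(R5)** (Nualart 2006, Section 1.3.) Let $V$ be standard Gaussian, and let $u$ be a smooth vector field that, together with its Jacobian $\nabla u$, has polynomial growth. Put $\delta(u)=\langle u,V\rangle-\operatorname{div}u$. Then $E\langle\nabla F,u\rangle=E\{F\delta(u)\}$ for smooth $F$ of the same kind, and $E\delta(u)^2\le E|u|^2+E|\nabla u|^2$.

**(R6)** (van der Holst 2003; Laurent and Varvitsiotis 2014.) The parameter $\nu^=$ is minor-monotone, and $\operatorname{gd}\le\operatorname{tw}+1$. Each of the conditions $\nu^=(G)\le4$ and $\operatorname{gd}(G)\le4$ is equivalent to the absence of $K_5$ and $K_{2,2,2}$ minors.

**(R7)** A graph with no $k\times k$ lattice minor has treewidth at most $Ck^{10}$ (Chuzhoy and Tan 2021), and at most $6k-5$ if it is planar (Robertson, Seymour and Thomas 1994). With probability tending to one, the random graph of Corollary 9 has a complete minor of order at least $\delta_c\sqrt p$ (Fountoulakis, Kühn and Osthus 2008).

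## Appendix B Proofs

### B.1 Proof of Lemma 1

Put $L_j=g_j^\top Lg_j$. A change of coordinates preserves $r$, the constant in (2), and $\beta$.

Given $P$, let $S_j$ satisfy (2) for $L_j$, with rank at most $r(L)$. For $K\in L'_{++}$, the approximants $K_j$ are eventually positive definite. The upper bound in (2) therefore shows that $(S_j)$ is bounded. Any subsequential limit has rank at most $r(L)$ and satisfies (2) on $L'_{++}$, hence on $L'_+$.

Next fix $b<\beta_L(\alpha,\rho)$. Let $\phi_j$ be a level $\alpha$ test for $L_j$ with minimum power at least $b$. Pass to a subsequence with a weak-* limit $\phi$ in $L^\infty$. Each null density of $L'$ is an $L^1$ limit of null densities of $L_j$. The same holds for alternatives, after rescaling $\theta$ to preserve $\theta^\top K\theta$. Thus $\phi$ has level $\alpha$ and minimum power at least $b$ in $L'$. ∎

### B.2 Proof of Lemma 2

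For almost every $V$, with row blocks $V_x,V_y$, some $B\in\mathcal B$ satisfies $V_y=BV_x$. Hence $KV=0$ for some $K\in R_+$ of trace one. By compactness this holds for every $V$. So no $S=VV^\top$ satisfies (2) with $P=I$, and $r(R)>N$.

For the power bound, restrict to
$$\Omega=|x|^2+\sigma^{-2}|y-Bx|^2,\qquad\theta=(0,\sigma\xi),$$
for which $\theta^\top\Omega\theta=|\xi|^2$. Then
$$W_y=BW_x+\sigma\mathcal E,\qquad Z_y=BZ_x+\sigma(\xi+e),$$
where $W_x,Z_x,\mathcal E,e$ are independent and standard Gaussian. Define $\hat B\in\mathcal B$ by $\hat BW_x=W_y$, and put $u=Z_y-\hat BZ_x$. Given $(W_x,Z_x)$, we have $u/\sigma\sim N_m(\xi,H)$, where $H\succeq I$ is a function of $(W_x,Z_x)$ alone.

The data are equivalent to the grand mean together with $(W_x,Z_x,\hat B,u)$. Apply (R1) successively to the grand mean, to $\hat B$, and to $\log|u|$. It then suffices to consider tests $\phi(W_x,Z_x,u/|u|)$.

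Let $P_0$ be the null law of these arguments. Let $P_*$ be the law under which $u/|u|$ is instead uniform and independent of $(W_x,Z_x)$. Draw $\xi\sim N_m(0,tI)$ and let $t\to\infty$. Conditionally, $u/|u|$ is the direction of an $N_m(0,I+H/t)$ vector, so the mixture law tends to $P_*$ in total variation. Also $P(|\xi|^2\ge\rho)\to1$. The minimum power of $\phi$ is therefore at most $E_*\phi$, for every $\rho$.

Since $P_0\ll P_*$, there is $\varepsilon>0$ such that $E_0(1-\phi)\ge1-\alpha$ implies $E_*(1-\phi)\ge\varepsilon$. This gives $\beta_R\le1-\varepsilon$. If $m=1$, then $P_0=P_*$, so $\beta_R=\alpha$. ∎

### B.3 Proof of Lemma 3

By (R2), on some open set there is a smooth map $V\mapsto K(V)\in M_+$ of constant rank $m\ge1$ with $K(V)V=0$. Fix $V_0\neq0$ in this set and fix $J\in M_{++}$. Choose coordinates $(x,y)$ in which $K(V_0)=|y|^2$ and $J(x,0)=|x|^2$. Then $V_0$ has row blocks $(A_0,0)$.

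Near $V_0$, the $yy$ block $H(V)$ of $K(V)$ is positive definite. Its Schur complement vanishes because the rank is $m$. Hence
$$K(V)(x,y)=(y-B(V)x)^\top H(V)(y-B(V)x),$$
with $B$ smooth, $B(V_0)=0$ and $H(V_0)=I$.

For $Y\in\mathbb R^{m\times N}$, let $V_t$ have row blocks $(A_0,tY)$. For small $t$, the equation $K(V_t)V_t=0$ gives $B(V_t)A_0=tY$. The derivative $B_Y=\lim_{t\to0}B(V_t)/t$ is linear in $Y$ and satisfies $B_YA_0=Y$. So $\mathcal B=\{B_Y\}$ meets the condition of Definition 3. Finally, as $t\to0$,
$$t^{-2}K(V_t)(x,ty)\to|y-B_Yx|^2,\qquad J(x,ty)\to|x|^2.$$
This saturated regression is therefore a degeneration of $M$. ∎

### B.4 Proof of Theorem 4

Let $\mathcal F$ be the closure of $\{\Sigma^{1/2}L\Sigma^{1/2}:\Sigma^{-1}\in L_{++}\}$ in the Grassmannian. It is compact, and each of its members contains $I$ and is a degeneration of $L$. For $M\in\mathcal F$, put
$$\lambda_M(V)=\min\{\operatorname{tr}(KVV^\top)/N:\ K\in M_+,\ \operatorname{tr}K=1\}.$$
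By compactness, this is lower semicontinuous in $M$. Let $V$ be a standard Gaussian $p\times N$ matrix.

*Case 1: $P\{\lambda_M(V)=0\}>0$ for some $M\in\mathcal F$.* By Lemma 3, $M$ degenerates to a saturated regression. Lemma 2 and two applications of Lemma 1 give $r(L)>N$ and $\sup_\rho\beta_L<1$.

*Case 2: $\lambda_M(V)>0$ almost surely for every $M\in\mathcal F$.* We first show that
$$\lim_{\varepsilon\to0}\ \sup_{M\in\mathcal F}P\{\lambda_M(V)\le\varepsilon\}=0. \tag{4}$$
If $M_j\to M$ and $\varepsilon_j\to0$, semicontinuity gives $1\{\lambda_{M_j}(V)\le\varepsilon_j\}\to0$ almost surely. Dominated convergence and compactness of $\mathcal F$ then give (4).

Take $V=\Sigma^{-1/2}W$, $M=\Sigma^{1/2}L\Sigma^{1/2}$ and $S=VV^\top/N$. Since $\operatorname{tr}(KS)\ge\lambda_M(V)\operatorname{tr}K$ on $M_+$, the minimizer $\hat K=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$ exists. It satisfies $\operatorname{tr}(K\hat K^{-1})=\operatorname{tr}(KS)$ for all $K\in M$. Taking $K=\hat K$ and $K=I$ yields
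$$\operatorname{tr}\hat K\le p/\lambda_M(V),\qquad\operatorname{tr}\hat K^{-1}=\operatorname{tr}S.$$
Together with (4), this gives
$$\lim_{\kappa\to\infty}\ \inf_{\Omega\in L_{++}}P(\kappa^{-1}\Omega\preceq\hat\Omega\preceq\kappa\Omega)=1. \tag{5}$$
On the event in (5), $Z^\top\hat\Omega Z$ is within a factor $\kappa$ of $Z^\top\Omega Z\sim\chi_p^2(\rho)$. It is therefore uniformly tight under $H_0$, and it tends to infinity in probability, uniformly, as $\rho\to\infty$. This gives the required test.

It remains to show that $r(L)\le N$ in this case. Fix $\kappa$ for which the infimum in (5) is positive. Given $P\succ0$, let $\Omega$ minimize $\operatorname{tr}(KP)-\log\det K$ on $L_{++}$, so that $\operatorname{tr}(K\Omega^{-1})=\operatorname{tr}(KP)$ on $L$. Choose a sample in the event (5) for this $\Omega$. Since $\operatorname{tr}(KS_n)=\operatorname{tr}(K\hat\Omega^{-1})$ on $L$, the matrix $\kappa S_n$ satisfies (2) with $C=\kappa^2$. Its rank is at most $N$. Singular $P$ follow by taking limits, as in B.1.

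Thus Case 1 is exactly $N<r(L)$, and Case 2 is exactly $N\ge r(L)$. ∎

### B.5 Proof of Proposition 5

By equivariance we may assume $\Sigma=I\in L$. We then write $V$ for $W$. Put $s=2\sqrt d$ and $\kappa=p/\sqrt d$. Since $p\le d\le p^2$, we have $1\le\kappa\le\sqrt d$.

We bound the variance of (3) by Gaussian integration by parts. Directions that carry many parameters, such as the centre of a star, must first be given less weight. The weights come from a determinant optimization in the manner of Lewis (1978), and are used only in the proof.

**Lemma 10.** *There are a matrix $\Lambda$ with $\kappa^{-1}I\preceq\Lambda\preceq I$ and a basis $A_1,\ldots,A_D$ of $L$ such that*
$$\operatorname{tr}(A_a\Lambda A_b)=\delta_{ab},\qquad\sum_aA_a^2\preceq s\Lambda^{-1}.$$

*Proof.* Take a Frobenius-orthonormal basis $(E_a)$ of $L$. We minimize
$$\Phi(\Lambda)=\log\det[\operatorname{tr}(E_a\Lambda E_b)]_{a,b}-s\log\det\Lambda$$
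over $0\prec\Lambda\preceq I$. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\Lambda$, with orthonormal eigenvectors $v_i$.

On the space of all symmetric matrices, the form $\operatorname{tr}(K\Lambda K)$ has eigenvalues $(\lambda_i+\lambda_j)/2\ge\lambda_j/2$, for $i\le j$. Let $J$ be least with $J(J+1)/2\ge D$. Then $J\le\sqrt{2D}+1/2<s$. By interlacing, the first determinant is at least $2^{-D}(\det\Lambda)^J$. Hence $\Phi\to\infty$ as $\det\Lambda\to0$, and a minimizer $\Lambda$ exists.

Take $(A_a)$ orthonormal for $\operatorname{tr}(K\Lambda K')$ and put $\Xi=\sum_aA_a^2$. The gradient of $\Phi$ is $\Xi-s\Lambda^{-1}$. Every direction $-vv^\top$ is feasible, so $\Xi\preceq s\Lambda^{-1}$. If $\lambda_i<1$, the direction $v_iv_i^\top$ is also feasible, so $\lambda_iv_i^\top\Xi v_i=s$. Since $\operatorname{tr}(\Lambda\Xi)=D$, the number $m$ of such indices is at most $D/s\le s/4$.

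Extend $(A_a)$ to an orthonormal basis of all symmetric matrices. The sum of the squares of its elements dominates $\Xi$ and is the same for every orthonormal basis. Compute it in the basis $v_iv_i^\top/\sqrt{\lambda_i}$, $(v_iv_j^\top+v_jv_i^\top)/\sqrt{\lambda_i+\lambda_j}$. For $\lambda_i<1$ this gives
$$s\le1+\sum_{j\ne i}\frac{\lambda_i}{\lambda_i+\lambda_j}\le m+p\lambda_i.$$
Thus $\lambda_i\ge s/(2p)=\kappa^{-1}$. ∎

Use this basis, and put $B_a=\Lambda^{1/2}A_a$ and $B_c=\sum_ac_aB_a$ for $c\in\mathbb R^D$. Then
$$|B_c|=|c|,\qquad\sum_aB_aB_a^\top\preceq sI. \tag{6}$$
Define the linear map $\mathcal X:\mathbb R^D\to\mathbb R^{p\times N}$ by $\mathcal Xc=B_cV$. Put $\Gamma=\mathcal X^\top\mathcal X$, and let $\sigma$ be the least singular value of $\mathcal X$. The unweighted version of $\Gamma$ appears in score matching (Forbes and Lauritzen 2015).

**Lemma 11.** *If $C_0$ is large enough, then $E\sigma^{-4}\le C/N^2$.*

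*Proof. Step 1: concentration.* The matrix $\Gamma$ is a sum of $N$ independent copies of $\Gamma_1=[\langle B_av,B_bv\rangle]$, where $v\sim N_p(0,I)$. We have $E\Gamma_1=I$. For a unit vector $c$, (6) gives
$$E|(\Gamma_1-I)c|^2=\sum_a\operatorname{Var}(v^\top B_a^\top B_cv)\le2\sum_a|B_a^\top B_c|^2\le2s. \tag{7}$$
Hence $E\Gamma_1^2\preceq3sI$, and $Ee^{-t\Gamma_1}\preceq(1-t+3st^2/2)I$ for $t\ge0$. By (R4) with $t=1/(6s)$,
$$P(\sigma^2\le N/2)\le De^{-N/(24s)}\le1/2.$$
Since $\sigma$ is a 1-Lipschitz function of $V$, Gaussian concentration about the median yields
$$P(\sigma\le\sqrt N/2)\le e^{-N/50}. \tag{8}$$

*Step 2: one block of columns.* Let $\mathcal X_1$ be the map built from $N_0=\lceil32s\rceil$ columns. Fix a subspace $\mathcal H\subset\mathbb R^D$ of dimension $k\ge1$, and let $\Gamma_{\mathcal H}$ be the Gram matrix of $\mathcal X_1|_{\mathcal H}$. By (7), $E|\Gamma_{\mathcal H}/N_0-I|^2\le k/16$. So, with probability at least $1/2$, at least $l=\lceil k/2\rceil$ eigenvalues of $\Gamma_{\mathcal H}$ are at least $N_0/2\ge1$.

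Let $f$ be the $l$th elementary symmetric function of the eigenvalues of $\Gamma_{\mathcal H}$. It is a nonnegative polynomial of degree $2l$ in $V$, and $Ef\ge1/2$. Put $Y=f^{1/(2l)}$. By (R3), $P(Y\le t)\le Cdt$, so $EY^{-1/2}\le C\sqrt d$.

Let $\tau$ be the $\lceil l/2\rceil$th largest singular value of $\mathcal X_1|_{\mathcal H}$. Then $f\le2^k(\|\mathcal X_1\|\tau)^l$, so $Y^2\le4\|\mathcal X_1\|\tau$. Consequently
$$R:=1+\frac{1+\|\mathcal X_1\|}{\tau}\le1+4(1+\|\mathcal X_1\|)^2Y^{-2}.$$
As $E\|\mathcal X_1\|^2\le DN_0$, the Cauchy–Schwarz inequality gives $ER^{1/8}\le Cd$.

*Step 3: iteration.* Take $J=\lceil4\log(2d)\rceil$ independent blocks $\mathcal X_1,\ldots,\mathcal X_J$, and start with $\mathcal H_0=\mathbb R^D$. Apply Step 2 to $\mathcal X_j$ and $\mathcal H_{j-1}$, obtaining $\tau_j$ and $R_j$. Let $F_j$ be spanned by the top $\lceil l/2\rceil$ right singular vectors, and put $\mathcal H_j=\mathcal H_{j-1}\ominus F_j$. Each step removes at least a quarter of the dimension, so the subspace reaches zero within $J$ steps. Set $R_j=1$ afterwards.

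Write $c=\sum_jc_j$ with $c_j\in F_j$, and put $x=(\sum_j|\mathcal X_jc|^2)^{1/2}$. Since $\mathcal X_jF_j\perp\mathcal X_j\mathcal H_j$, projecting $\mathcal X_jc$ onto $\mathcal X_jF_j$ gives
$$\tau_j|c_j|\le x+\|\mathcal X_j\|\,|c_1+\dots+c_{j-1}|.$$
Thus $x+|c_1+\dots+c_j|$ grows by a factor of at most $R_j$ at step $j$, and $|c|\le x\prod_jR_j$. By successive conditioning, the least singular value $\sigma'$ of the $J$ stacked blocks satisfies $E(\sigma')^{-1/8}\le(Cd)^J$.

For large $C_0$, the sample contains 64 independent groups of $J$ blocks. Since $\sigma$ is at least the value of $\sigma'$ for each group,
$$E\sigma^{-8}\le(Cd)^{64J}\le\exp\{C\log^2(2d)\}.$$
By (8), $E\sigma^{-4}\le16N^{-2}+(E\sigma^{-8})^{1/2}e^{-N/100}$. For large $C_0$, the last term is at most $e^{-N/200}$. ∎

We now prove the proposition. By Lemma 11, the gradients $\nabla t_a=2A_aV$ are linearly independent almost everywhere, so the density $q$ exists. It is locally integrable because $I\in L$.

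Fix $h\in\mathbb R^D$ and $\varepsilon>0$, and define
$$\mathcal G=(\Gamma+\varepsilon I)^{-1},\qquad c=\mathcal Gh,\qquad w=\mathcal Xc,\qquad u_\varepsilon=\tfrac12\Lambda^{1/2}w.$$
Then $\langle\nabla t_a,u_\varepsilon\rangle=(\Gamma\mathcal Gh)_a$, which tends boundedly to $h_a$ as $\varepsilon\to0$. Moreover,
$$|c|\le\sigma^{-2}|h|,\qquad\|\mathcal X\mathcal G\|\le\sigma^{-1},\qquad|w|\le\sigma^{-1}|h|.$$
Denoting a directional derivative in $V$ by a dot, we have
$$\dot w=(I-\mathcal X\mathcal G\mathcal X^\top)\dot{\mathcal X}c-\mathcal X\mathcal G\dot{\mathcal X}^\top w.$$
The operator in parentheses is a contraction. Summing over an orthonormal basis of directions and using (6),
$$\sum|\dot{\mathcal X}c|^2=N|c|^2,\qquad\sum|\dot{\mathcal X}^\top w|^2=\sum_a|B_a^\top w|^2\le s|w|^2.$$
Hence $|\nabla w|^2\le2(N+s)\sigma^{-4}|h|^2$. By (R5) and Lemma 11, $E\delta(u_\varepsilon)^2\le C|h|^2/N$.

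Let $\psi_h$ be a weak $L^2$ limit point of $\delta(u_\varepsilon)$ as $\varepsilon\to0$. Then $E\psi_h=0$ and $E\psi_h^2\le C|h|^2/N$. Also, $E\,\partial_h\varphi(t)=E\{\varphi(t)\psi_h\}$ for all smooth compactly supported $\varphi$. So the probability density $f$ of $t$ has weak derivative $\partial_hf=-fE(\psi_h\mid t)$.

Write $I=\sum_a\omega_aA_a$. Then $f(t)$ is proportional to $e^{-\omega^\top t/2}q(t)$. Thus $q$ is weakly differentiable, and $2\partial_hq/q=\omega^\top h-2E(\psi_h\mid t)$ almost surely. Taking $h_a=\operatorname{tr}(A_aH)$, we obtain $E\tilde\Omega=I$ and
$$E[\operatorname{tr}\{(\tilde\Omega-I)H\}]^2\le\frac CN\sum_a\{\operatorname{tr}(A_aH)\}^2$$
for every symmetric $H$.

Apply this conditionally on $Z$, with $H=ZZ^\top$:
$$E(T_1-|Z|^2)^2\le\frac CN\sum_a\Big([\operatorname{tr}\{A_a(I+\theta\theta^\top)\}]^2+2|A_a|^2+4\theta^\top A_a^2\theta\Big).$$
Lemma 10 gives $|\sum_ac_aA_a|^2\le\kappa|c|^2$, and hence $\sum_a\{\operatorname{tr}(A_aH)\}^2\le\kappa|H|^2$. The three sums are therefore at most $2\kappa(p+\rho^2)$, $2\kappa D\le2p\sqrt d$, and $4s\kappa\rho=8p\rho$. Since $2p\rho\le\sqrt p\,(p+\rho^2)$, each is at most $C\sqrt d(p+\rho^2)$. ∎

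### B.6 Proof of Theorem 6

Put $Y=Z^\top\Omega Z$, $b=\sqrt p+\rho$ and $\tau=(\sqrt d/N)^{2/5}$. Enlarging $C_0$, we may assume $\tau\le1/4$. Proposition 5 gives $P(|T_1-Y|>\tau b)\le C\sqrt\tau$. It remains to show that
$$P(|Y-c_\alpha|\le\tau b)\le C_\alpha\sqrt\tau.$$

Choose $a_\alpha\ge1$ with $|c_\alpha-p|\le a_\alpha\sqrt p$ for all $p$. If $\rho\le8a_\alpha\sqrt{p/\tau}$, the claim follows from the density bound in A.1. Otherwise $EY-c_\alpha-\tau b\ge\rho/2$. Chebyshev's inequality then bounds the probability by $4(2p+4\rho)/\rho^2\le C\sqrt\tau$. ∎

### B.7 Proof of Theorem 7

Let $b_j$ and $\sigma_j^2$ be the true regression coefficients and residual variances. Put $\zeta_j=(Z_j-b_j^\top Z_{\operatorname{pa}(j)})/\sigma_j$, so that $\sum_j\zeta_j^2=Z^\top\Omega Z$.

Condition on $Z$ and the first $j-1$ rows of $W$. With $m_j=N-d_j$, least squares theory gives
$$Q_j=R_j(\zeta_j+\sqrt{\ell_j}\,e_j)^2,$$
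where $e_j\sim N(0,1)$ and $R_j\sim(m_j-2)/\chi^2_{m_j}$ are independent. Here $ER_j=1$ and $ER_j^2=1+2/(m_j-4)$. So the variables $Q_j-\ell_j-\zeta_j^2$ are martingale differences, with conditional variances
$$v_j=4\zeta_j^2\ell_j+2\ell_j^2+\frac{2(\zeta_j^4+6\zeta_j^2\ell_j+3\ell_j^2)}{m_j-4}\le C\eta\,(\zeta_j^4+\ell_j^2/\eta^2).$$

Put $t=\eta^{1/8}$. We have $P(|1+ae_j|\le x)\le Cx$ uniformly in $a$, and $ER_j^{-1/2}\le C$. Hence $P(Q_j<t^2\zeta_j^2\mid Z)\le Ct$. Apply Markov's inequality, given $Z$, to $\sum_j\zeta_j^4\,1\{Q_j<t^2\zeta_j^2\}$. It shows that, outside an event of probability $Ct$,
$$\sum_j\zeta_j^4\le2t^{-4}\sum_jQ_j^2.$$
If this holds and $T_3\le p/t$, then $\sum_jv_j\le C\eta pt^{-5}=Cpt^3$. Stop the martingale just before its accumulated conditional variance exceeds this value. Chebyshev's inequality gives
$$P\big(T_3\le p/t,\ |T_2-Z^\top\Omega Z|>t\sqrt p\big)\le Ct. \tag{9}$$
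Together with the density bound in A.1, this proves the power statement.

Under $H_0$, $\ell_j$ is a ratio of independent $\chi^2_{d_j}$ and $\chi^2_{N-d_j+1}$ variables. Thus $E\ell_j^2\le C\eta^2$ and $EQ_j^2\le C$, so $P(T_3>p/t)\le Ct$. The size bound now follows from (9) and the density bound. ∎

### B.8 Proof of Theorem 8

Deleting an edge passes to a subspace, which cannot increase $r$. Deleting a vertex or contracting an edge restricts $L_G$ to $U=\ker K_0$, where $K_0=x_i^2$ or $K_0=(x_i-x_j)^2$. If $P$ has range in $U$, then (2) with $K=K_0$ forces the range of $S$ into $U$. Each positive definite form of the restricted model extends to an element of $(L_G)_+$, by adding a large multiple of $K_0$ to any extension. So (2) passes to the minor, and $r$ is minor-monotone.

The upper bounds follow from the definitions and (R6).

Now let $K_0$ attain $k=\nu^=(G)$, and suppose $k>N$. Choose coordinates $(u,w)$, with $u\in\mathbb R^k$, in which $K_0=|w|^2$. For $A\in L_G$, we have $A(u,tw)\to A(u,0)$ as $t\to0$, while $t^{-2}K_0(u,tw)=|w|^2$. So the span of $|w|^2$ and all quadratic forms in $u$ is a degeneration of $L_G$.

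This span contains the saturated regression of width one with $y=u_k$ and $Bx=\sum_{i\le N}b_iu_i$. Lemmas 1 and 2 give $\beta_G\equiv\alpha$ and $r(G)>N$. Taking $N=k-1$ proves $r(G)\ge\nu^=(G)$; the case $k=1$ is trivial. ∎

### B.9 Proof of Corollary 9

Part 1 follows from Theorems 4 and 8 and (R6), with $N=4$.

We next show that $\nu^=\ge k$ for the $k\times k$ lattice. Write its columns of variables as $x^1,\ldots,x^k\in\mathbb R^k$. Let $\Pi_t$ be the symmetric permutation matrix that exchanges positions $i$ and $i+1$ for all $i\equiv t\pmod2$ with $1\le i<k$. Put $R_t=zI+\Pi_t$. For $z>1$, the form
$$K_0=\sum_{t<k}(x^{t+1}-R_tx^t)^\top R_t^{-1}(x^{t+1}-R_tx^t)$$
is positive semidefinite. It belongs to $L_G$, because its terms between columns are $-2(x^t)^\top x^{t+1}$, and $R_t^{\pm1}$ couple only neighbours within a column.

The kernel of $K_0$ is parametrized by $x^1$, through $x^{t+1}=R_tx^t$. Consider the forms $(x_i^1)^2$ and $x_i^tx_{i+1}^t$ of $L_G$, written in terms of $x^1$. Their coefficients are polynomials in $z$.

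The rounds $\Pi_1,\ldots,\Pi_k$ of odd–even transposition reverse the order of $k$ items, so every pair is adjacent before one of the rounds (Knuth 1998, Section 5.3.4). Hence at $z=0$ these forms include every quadratic monomial in $x^1$. They therefore span all quadratic forms for all but finitely many $z$, including some $z>1$. This proves $\nu^=\ge k$.

The lattice has treewidth $k$, so part 2 follows from Theorems 4, 7 and 8.

In part 3, (R7) provides an $(N+1)\times(N+1)$ lattice minor when $\operatorname{tw}(G)\ge6N+2$. Then $\nu^=(G)>N$ by (R6), and Theorem 8 applies. The second assertion is Theorem 7.

In part 4, $\nu^=(K_m)=m$, as the zero matrix shows. So (R6), (R7) and Theorem 8 give the lower bound. With probability tending to one, $d\le(1+c)p$, and Theorem 6 gives the upper bound.

In part 5, $G$ has no lattice minor of side $r(G)+1$, since $\nu^=(G)\le r(G)$. Hence $\operatorname{tw}(G)+1\le Cr(G)^{10}$ by (R7), and Theorem 7 applies. ∎
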